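\documentclass{article}
\usepackage{amsmath,amsthm,amsfonts,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\mechname}{}
\newtheorem*{genericmech}{\mechname}
\newenvironment{mechanism}[1]{\renewcommand{\mechname}{#1}\begin{genericmech}}{\end{genericmech}}
\newcommand{\E}{\mathbb{E}}

\title{Simultaneous and Ex-Ante Guarantees for Strategyproof Group-Fair Facility Location on the Line}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study strategyproof location of one facility on the real line for agents who form $m\ge2$ publicly known groups. Zhou, Li and Chan gave a single mechanism with ratio $3$ for both the maximum total group cost and the maximum average group cost. Ratio $2$ is now known for each objective separately. We determine which pairs of finite ratios $(\alpha,\beta)$, valid for all group sizes, one deterministic mechanism can achieve for the two objectives: exactly those with $\alpha\ge2$ and $\beta\ge2+1/\alpha$. The best common ratio is therefore $1+\sqrt2$. With randomization the best common ratio is $2$, and neither coordinate of $(2,2)$ can be lowered without raising the other. We then evaluate lotteries ex ante, by the largest expected group cost. For either objective, and for any public group weights, we give a lottery over deterministic strategyproof mechanisms with ex-ante ratio $2-1/m$. For each of the two objectives and every $m$, no such lottery does better. For two groups, we find all pairs of ex-ante ratios achievable under strategyproofness in expectation.
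\end{abstract}

\section{Introduction}
In a facility location problem (FLP), agents report points on the real line and a mechanism chooses a point for a facility. Each agent wants the facility nearby. The designer wants to approximate a cost objective without giving anyone a reason to lie \cite{PT09}; the area is surveyed in \cite{survey}.

Zhou, Li and Chan \cite{ZLC22} introduced group-fair FLPs, in which the agents form $m$ groups and the objective is the cost of the worst-off group. That cost can be measured as a total ($mtgc$) or as an average ($magc$). The first measure favors large groups, while the second gives a small minority the same standing as the majority. Their Majority Group Deterministic Mechanism (MGDM), which selects the median of the largest group, has ratio $3$ under both measures, so a planner who uses it need not choose between them. Their Narrow Randomized Mechanism (NRM) has ratio $2$ for the $magc$, but its ratio for the $mtgc$ is unbounded. Later mechanisms attain the optimal deterministic ratio $2$ once they are told which objective to minimize \cite{GZ26}.

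We ask two questions. How far can the two guarantees of MGDM be improved \emph{together}? And how far below $2$ can a lottery go if groups, like individual agents, are judged by their \emph{expected} costs?

\paragraph{Challenges and Contribution.}
At every point of the line, a mechanism must decide how likely the facility is to lie on either side. Each guarantee we want to give limits these probabilities, and the challenge is to make the limits for the two sides compatible. For the first question, the limits come from different objectives. For the second, they come from $m$ groups of arbitrary sizes, and there is no slack when the sizes are equal. Table~\ref{tab} lists our bounds. They hold for each fixed $m\ge2$, and a ratio always means a finite number that is valid for all group sizes.

\begin{table}[ht]
\centering
\begin{tabular}{c|c|c|c}
\toprule
Mechanism & $mtgc$ ($\alpha$) & $magc$ ($\beta$) & Lower bound\\
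\midrule
MGDM \cite{ZLC22} & $3$ & $3$ & deterministic:\\
SDM & $1+\sqrt2$ & $1+\sqrt2$ & $\alpha\ge2$ and\\
$\alpha$-VDM ($\alpha\ge 2$) & $\alpha$ & $2+1/\alpha$ & $\beta\ge2+1/\alpha$\\
\midrule
NRM \cite{ZLC22} & $\Omega(n)$ & $2$ & randomized: $\beta\ge2$,\\
MGRM & $2$ & $2$ & and $\beta>2$ if $\alpha<2$\\
\bottomrule
\toprule
Mechanism & \multicolumn{2}{c|}{One objective, ex ante} & Lower bound\\
\midrule
CRM & \multicolumn{2}{c|}{$2-1/m$} & universally SP: $2-1/m$\\
 & \multicolumn{2}{c|}{} & SP in expectation: $3/2$\\
\bottomrule
\end{tabular}
\caption{Upper and lower bounds. SP stands for strategyproof. The new mechanisms are defined in Sections~\ref{sec:both} and~\ref{sec:ante}.}
\label{tab}
\end{table}

\begin{itemize}
\item A deterministic strategyproof mechanism with ratio $\alpha$ for the $mtgc$ and ratio $\beta$ for the $magc$ exists if and only if $\alpha\ge2$ and $\beta\ge2+1/\alpha$. Thus $(3,3)$ improves to $(2,5/2)$ or to $(1+\sqrt2,1+\sqrt2)$. On the other hand, every deterministic strategyproof mechanism with the optimal ratio $2$ for the $magc$ is unbounded for the $mtgc$.
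\item A simple randomized mechanism achieves $(2,2)$. Every mechanism that is strategyproof in expectation has $\beta\ge2$, and it has $\beta\ge3\alpha-2\sqrt{2\alpha(\alpha-1)}>2$ if $\alpha<2$.
\item For either objective, the optimal ex-ante ratio of lotteries over deterministic strategyproof mechanisms is exactly $2-1/m$. The upper bound allows arbitrary public weights and overlapping groups. For $m=2$, the lower bound covers all mechanisms that are strategyproof in expectation, and the curve in the previous item is the exact ex-ante frontier for $3/2\le\alpha\le2$.
\end{itemize}

\paragraph{Related Work.}
The objective of the worst-off group comes from the optimization literature \cite{MS94}. From the mechanism design perspective, \cite{ZLC22} proved lower bounds of $2$ (deterministic) and $3/2$ (randomized) for each objective. The BALANCED mechanism of Guo and Zhou \cite{GZ26} has ratio $2$ for any one given vector of group weights. Their paper also describes earlier ratio-$2$ results in extended models. Our Lemma~\ref{lem:weak} is an estimate from their analysis.

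The number $1+\sqrt2$ occurs in two neighboring problems. Filos-Ratsikas et al.\ \cite{FKVZ23} use quantiles of districts to obtain it as the tight ratio for the largest total cost of equal-sized districts, among deterministic strategyproof mechanisms that must first choose a representative of each district. Han et al.\ \cite{HJA23} obtain it for pairs of group-blind objectives, without incentives. Our lower bounds place no restriction on the information a mechanism uses, and our deterministic trade-off is caused by incentives.

Ex-ante minimax group fairness has been studied as an optimization goal \cite{Diana20,STE24}. Barak and Talgam-Cohen \cite{BT26} study ex-ante evaluation in strategic FLPs with singleton groups, where a fair coin between the extreme agents is optimal on the line. Our lower bounds show that this does not extend to larger groups. All our mechanisms belong to the classical families of generalized medians \cite{Moulin80} and their probabilistic versions \cite{EPS02}. Choosing the probability of each side of a point to meet an approximation inequality is also the idea of the spike mechanism of \cite{FFG16}.

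\section{Preliminary}
This section fixes the model and collects the tools used in the rest of the paper.

\subsection{Objectives and Ratios}
The agents $N=\{1,\dots,n\}$ are partitioned into public nonempty groups $G_1,\dots,G_m$ of sizes $n_1\ge\dots\ge n_m$, where $m\ge2$. Agent $i$ has a private location $x_i\in\mathbb R$. A mechanism maps the reported profile to a possibly random location $Y$, and the cost of agent $i$ is $\E|Y-x_i|$.

\begin{definition}
A mechanism is \textbf{strategyproof (SP)} if no agent can lower her expected cost by misreporting her location, whatever the others report. It is \textbf{universally SP} if it is a lottery over deterministic SP mechanisms, where the lottery does not depend on the reported locations.
\end{definition}

Under an SP mechanism, agents who share a location $z$ cannot lower $\E|Y-z|$ by misreporting together \cite{Lu10}. To see this, change their reports one at a time. We call this property \emph{partial group strategyproofness}.

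For positive weights $w=(w_1,\dots,w_m)$, let
\[
A_j(y)=\frac1{n_j}\sum_{i\in G_j}|y-x_i|,\qquad \Phi_w(y)=\max_j w_jA_j(y).
\]
The $mtgc$ is $\Phi_w$ with $w_j=n_j$, and the $magc$ is $\Phi_w$ with $w_j=1$.

\begin{definition}
A mechanism has \textbf{(ex-post) ratio} $\rho$ for $\Phi_w$ if $\E\,\Phi_w(Y)\le\rho\min_z\Phi_w(z)$ on every instance with $m$ groups. It has \textbf{ex-ante ratio} $\rho$ if $\max_jw_j\E A_j(Y)\le\rho\min_z\Phi_w(z)$ on every such instance. It has \textbf{ratios} $(\alpha,\beta)$ if it has ratio $\alpha$ for the $mtgc$ and ratio $\beta$ for the $magc$.
\end{definition}

The ex-post ratio is the one analyzed in \cite{ZLC22}. Ex-post ratio $\rho$ implies ex-ante ratio $\rho$, and the two notions agree for deterministic mechanisms. Each $A_j$ is convex, so $\min_z\Phi_w(z)$ is also the best ex-ante value of any lottery.

Our lower bounds rest on the following lemma.

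\begin{lemma}\label{lem:stretch}
Fix the groups, and let an SP mechanism have ex-ante ratio $\rho$ for the $magc$ on all profiles of these groups. If all $k\ge3$ members of some group are at $z$, then
\[
(1-2/k)\,\E|Y-z|\le(\rho-1)\,magc(z).
\]
\end{lemma}
\begin{proof}
Let $G_j$ be this group and let $M=magc(z)$. Move one member of $G_j$ to $z+kM$, and let $Y'$ be the new output. Strategyproofness gives $\E|Y'-z|\ge\E|Y-z|$. In the new profile $A_j(z)=M$, so the optimum is at most $M$. The triangle inequality gives $A_j(y)\ge M+(1-2/k)|y-z|$ for all $y$. Hence $M+(1-2/k)\E|Y'-z|\le\rho M$.
\end{proof}

\subsection{Cut Mechanisms}
For $S\subseteq N$, write $\bar S=N\setminus S$ and $u_j(S)=|S\cap G_j|/n_j$. Let $S_t=\{i:x_i\le t\}$.

\begin{mechanism}{Cut Mechanism}
Let $\psi:2^N\to[0,1]$ be nondecreasing under inclusion, with $\psi(\emptyset)=0$ and $\psi(N)=1$. Draw $U$ uniformly from $(0,1]$ and output $Y=\min\{t:\psi(S_t)\ge U\}$.
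\end{mechanism}

The output is always an agent's location, and $\Pr[Y\le t]=\psi(S_t)$. If $\psi$ takes only the values $0$ and $1$, the mechanism is deterministic. In that case we say that it \emph{accepts} the sets with $\psi(S)=1$ and \emph{rejects} the others.

\begin{proposition}
Every cut mechanism is universally SP.
\end{proposition}
\begin{proof}
Fix $U$, and let $y$ be the output when agent $i$ is truthful. If $x_i<y$, a misreport cannot enlarge $S_t$ for any $t\in[x_i,y)$, so the output stays at least $y$. If $x_i>y$, a misreport cannot shrink $S_y$, so the output stays at most $y$. If $x_i=y$, her cost is already zero.
\end{proof}

We give one tool for deterministic cut mechanisms and one for randomized ones. For $\rho\ge1$, call a set $S$ \emph{$(w,\rho)$-weak} if
\[
\max_jw_j\bigl(1-2u_j(S)\bigr)>(\rho-1)\max_lw_lu_l(S).
\]

\begin{lemma}[cf.\ \cite{GZ26}]\label{lem:weak}
If neither $\{i:x_i\le y\}$ nor $\{i:x_i\ge y\}$ is $(w,\rho)$-weak, then $\Phi_w(y)\le\rho\,\Phi_w(z)$ for all $z$.
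\end{lemma}
\begin{proof}
Let $\delta=|y-z|>0$, and let $T$ be the one of the two sets that lies on the side of $y$ away from $z$. Moving the facility from $z$ to $y$ lowers the cost of each member of $T$ by $\delta$ and raises every other cost by at most $\delta$. Thus
\[
w_jA_j(y)\le w_jA_j(z)+\delta w_j(1-2u_j(T))\le\Phi_w(z)+(\rho-1)\,\delta\max_lw_lu_l(T).
\]
Members of $T$ are at distance at least $\delta$ from $z$, so $\delta\max_lw_lu_l(T)\le\Phi_w(z)$.
\end{proof}

Given a nonnegative $m\times m$ matrix $c$, define the \emph{cap} of group $j$ by
\[
H_j(S)=\frac{\sum_lc_{jl}u_l(S)}{1-2u_j(S)}\quad\text{if }u_j(S)<\tfrac12,
\]
and $H_j(S)=\infty$ otherwise. Call $c$ \emph{compatible} if $H_j(S)+H_h(\bar S)\ge1$ for all $S$, $j$ and $h$.

\begin{lemma}\label{lem:cap}
If $c$ is compatible, then $\psi=\min\{1,H_1,\dots,H_m\}$ defines a cut mechanism, and for all $j$ and $z$,
\[
\E A_j(Y)\le A_j(z)+\sum_lc_{jl}A_l(z).
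\]
\end{lemma}
\begin{proof}
Each $H_j$ is nondecreasing, with $H_j(\emptyset)=0$ and $H_j(N)=\infty$, so $\psi$ defines a cut mechanism.

Fix $z$. For $t<z$ let $T_t=S_t$ and $p_t=\psi(S_t)$. For $t>z$ let $T_t=\bar S_t$ and $p_t=1-\psi(S_t)$. For almost all $t$, the set $T_t$ consists of the agents that $t$ separates from $z$, and $p_t$ is the probability that $t$ separates $Y$ from $z$. The slope of $A_j$ at $t$, in the direction away from $z$, is $1-2u_j(T_t)$. Therefore
\[
A_l(z)=\int u_l(T_t)\,dt,\qquad \E A_j(Y)=A_j(z)+\int p_t\bigl(1-2u_j(T_t)\bigr)dt.
\]
We have $p_t\le H_j(T_t)$, by definition when $t<z$ and by compatibility when $t>z$. It follows that
\begin{equation}\label{eq:point}
p_t\bigl(1-2u_j(T_t)\bigr)\le\sum_lc_{jl}u_l(T_t),
\end{equation}
where the case $u_j(T_t)\ge1/2$ is trivial. Integrating over $t$ finishes the proof.
\end{proof}

\section{Mechanism Design for Both Objectives at Once}\label{sec:both}
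In this section, a single mechanism must approximate the $mtgc$ and the $magc$. We treat deterministic and randomized mechanisms in turn, giving upper bounds first.

\subsection{Deterministic Mechanisms}
Our first mechanism gives each objective a veto.

\begin{mechanism}{Veto Deterministic Mechanism ($\alpha$-VDM)}
Given $\alpha\ge2$, let $\beta=2+1/\alpha$. Run the cut mechanism that rejects $S$ if and only if $S$ is $((n_1,\dots,n_m),\alpha)$-weak or $((1,\dots,1),\beta)$-weak.
\end{mechanism}

Subsets of weak sets are weak, $\emptyset$ is weak, and $N$ is not. So this is a cut mechanism, and it is SP.

\begin{theorem}\label{thm:vdm}
For every $\alpha\ge2$, $\alpha$-VDM has ratios $(\alpha,2+1/\alpha)$.
\end{theorem}
\begin{proof}
We first show that $S$ and $\bar S$ are never both rejected. Suppose that $S$ is $(w,\rho)$-weak with $\rho\ge2$. Since $1-2u_j(S)\le u_j(\bar S)$, we get $\max_jw_ju_j(\bar S)>\max_lw_lu_l(S)$. Hence the same objective cannot reject both $S$ and $\bar S$.

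Now suppose that the $mtgc$ rejects $S$. Then some $j$ has $1-2u_j(S)>(\alpha-1)u_j(S)$, which means $u_j(\bar S)>\alpha/(\alpha+1)$. Thus $(\beta-1)\max_lu_l(\bar S)>1$, and the $magc$ does not reject $\bar S$.

Let $y$ be the output. The set $\{i:x_i\le y\}$ is accepted. The set $\{i:x_i<y\}$ is rejected, so its complement is accepted. Lemma~\ref{lem:weak} gives both ratios.
\end{proof}

The two ratios are equal when $\alpha=1+\sqrt2$. This point can also be reached by a direct modification of MGDM. We let the largest group decide only when it has a supermajority, and otherwise consult the next group.

\begin{mechanism}{Supermajority Deterministic Mechanism (SDM)}
Given $S$, group $j$ votes $+1$ if $u_j(S)>1/\sqrt2$, votes $-1$ if $u_j(\bar S)>1/\sqrt2$, and votes $0$ otherwise. Run the cut mechanism that rejects $S$ if and only if some vote is nonzero and the first nonzero vote, in the order $1,\dots,m$, is $-1$.
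\end{mechanism}

Enlarging $S$ can only raise the votes, so SDM is a cut mechanism and is SP. It uses only the order of the groups, and it serves every weighting that respects this order.

\begin{theorem}\label{thm:sdm}
SDM has ratio $1+\sqrt2$ for $\Phi_w$ simultaneously for all $w_1\ge\dots\ge w_m>0$.
\end{theorem}
\begin{proof}
Let $y$ be the output, and let $T$ be $\{i:x_i\le y\}$ or $\{i:x_i\ge y\}$. The first set is accepted. The second is the complement of a rejected set, so it is accepted too.

Fix a group $j$. If $u_j(T)\ge1-1/\sqrt2$, then $1-2u_j(T)\le\sqrt2\,u_j(T)$. Otherwise $j$ votes $-1$ on $T$, so some $h<j$ votes $+1$, and
\[
w_j(1-2u_j(T))\le w_h\le\sqrt2\,w_hu_h(T).
\]
Hence $T$ is not $(w,1+\sqrt2)$-weak, and Lemma~\ref{lem:weak} applies.
\end{proof}

For the lower bounds, fix a rational $u\in(1/2,1)$ and an integer $k\ge3$. Let $G_2,\dots,G_m$ have $k$ members each. Choose $n_1$ so that $un_1$ is an integer and $(1-u)n_1\ge k$. For $L>0$, let $R(L)$ be the profile with $un_1$ members of $G_1$ at $L$ and all other agents at $0$.

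\begin{lemma}\label{lem:two}
If an SP mechanism has ex-ante ratios $(\alpha,\beta)$, its output on $R(L)$ satisfies
\begin{align}
(1-2/k)\,\E|Y|&\le(\beta-1)uL,\label{eq:left}\\
(2u-1)\,\E|Y-L|&\le(\alpha-1)(1-u)L.\label{eq:right}
\end{align}
\end{lemma}
\begin{proof}
Since $magc(0)=uL$, inequality \eqref{eq:left} is Lemma~\ref{lem:stretch} applied to $G_2$. For \eqref{eq:right}, note that $mtgc(L)=n_1(1-u)L$, so $\E A_1(Y)\le\alpha(1-u)L$. Combine this with $A_1(y)\ge(1-u)L+(2u-1)|y-L|$.
\end{proof}

\begin{theorem}\label{thm:detlb}
If a deterministic SP mechanism has ratios $(\alpha,\beta)$, then $\alpha\ge2$ and $\beta\ge2+1/\alpha$.
\end{theorem}
\begin{proof}
We begin with a standard step \cite{PT09}. For any split of the agents into two nonempty sets, there is $L>0$ such that the output is outside $(0,L)$ when the sets are at $0$ and $L$. Indeed, place them at $0$ and $1$, and let $y$ be the output. If $y\notin(0,1)$, take $L=1$. Otherwise take $L=y$. The agents at $L$ could obtain $L$ by reporting $1$, so by partial group strategyproofness the output is $L$.

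Applied to $m$ singleton groups, this gives an $mtgc$ of at least $L$ against an optimum of $L/2$. Hence $\alpha\ge2$.

Next take a rational $u$ with $\alpha/(\alpha+1)<u<1$, and choose $L$ so that the output $y$ on $R(L)$ is outside $(0,L)$. Since $(\alpha-1)(1-u)<2u-1$, inequality \eqref{eq:right} gives $|y-L|<L$. So $y\ge L$, and \eqref{eq:left} gives $1-2/k\le(\beta-1)u$. Letting $k\to\infty$ and then $u\to\alpha/(\alpha+1)$, we get $\beta-1\ge1+1/\alpha$.
\end{proof}

Theorems~\ref{thm:vdm} and~\ref{thm:detlb} determine the deterministic region. Adding the two intergroup and intragroup objectives of \cite{ZLC22} creates no further trade-off. It is shown there that every agent's location is within a factor $4$ of the optimum for both $IIF_1$ and $IIF_2$, and that no deterministic SP mechanism beats $4$. Every cut mechanism therefore has ratio $4$ for these objectives.

\subsection{Randomized Mechanisms}
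Random dictatorship within the largest group already beats the deterministic frontier.

\begin{mechanism}{Majority Group Randomized Mechanism (MGRM)}
Output the location of a uniformly random member of $G_1$.
\end{mechanism}

\begin{proposition}\label{pro:mgrm}
MGRM is universally SP and has ex-post ratios $(2,2)$.
\end{proposition}
\begin{proof}
Dictatorships are SP. For both objectives $w_1$ is the largest weight, so $\Phi_w(Y)\le\Phi_w(z)+w_1|Y-z|$. The last term has expectation $w_1A_1(z)\le\Phi_w(z)$.
\end{proof}

By convexity, the mean location of $G_1$ also has ratios $(2,2)$. This rule is deterministic but not SP, so Theorem~\ref{thm:detlb} is a cost of incentives.

For the randomized lower bound, define
\[
g(\alpha)=1+\bigl(\sqrt{2\alpha}-\sqrt{\alpha-1}\bigr)^2=3\alpha-2\sqrt{2\alpha(\alpha-1)}\qquad(1\le\alpha\le2),
\]
and $g(\alpha)=2$ for $\alpha\ge2$. If $\alpha<2$, then $\sqrt{2\alpha}>1+\sqrt{\alpha-1}$, so $g(\alpha)>2$.

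\begin{theorem}\label{thm:randlb}
If a randomized SP mechanism has ex-ante ratios $(\alpha,\beta)$, then $\beta\ge g(\alpha)$. The same therefore holds for ex-post ratios.
\end{theorem}
\begin{proof}
Put $a=\alpha-1$, $b=\beta-1$ and $r=2u-1$. On $R(1)$ we have $\E|Y|+\E|Y-1|\ge1$. Applying Lemma~\ref{lem:two} and letting $k\to\infty$ gives
\begin{equation}\label{eq:curve}
\frac{b(1+r)}2+\frac{a(1-r)}{2r}\ge1.
\end{equation}
By continuity this holds for all $r\in(0,1]$. Taking $r=1$ gives $b\ge1$, which settles the case $\alpha\ge2$.

When $a\le1\le b$, the left side of \eqref{eq:curve} equals $(b-a)/2+(br+a/r)/2$, and its infimum over $r\in(0,1]$ is $(b-a)/2+\sqrt{ab}$. So \eqref{eq:curve} holds for all $r$ if and only if $(\sqrt a+\sqrt b)^2\ge2+2a$. This is the inequality $\beta\ge g(\alpha)$.
\end{proof}

\begin{corollary}
The smallest ratio that one SP mechanism can achieve for both the $mtgc$ and the $magc$ is $1+\sqrt2$ for deterministic mechanisms and $2$ for randomized mechanisms.
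\end{corollary}

In particular, the unbounded $mtgc$ ratio of NRM can be avoided at $magc$ ratio $2$, but not at any smaller $magc$ ratio.

\section{Ex-Ante Group Fairness}\label{sec:ante}
We now judge each group by its expected cost. Deterministic SP mechanisms cannot beat $2$ under this measure. The following example shows that NRM does not beat $2$ either, even for two groups.

\begin{example}
Let $G_1$ have $k$ agents at $0$ and $k+1$ agents at $2$. Let $G_2$ have $2k$ agents at $0$ and one agent at $2k+1$. The group medians are $2$ and $0$, so NRM outputs $0,1,2$ with probabilities $1/4,1/2,1/4$. As $k\to\infty$, we have $\E A_2(Y)\to2$ and $magc(0)\to1$.
\end{example}

\subsection{Upper Bound}
Suppose that we draw group $l$ with probability $q_l$ and make a random member of it the dictator. The triangle inequality gives $\E A_j(Y)\le A_j(z)+\sum_lq_lA_l(z)$. For equal weights and $q_l=1/m$, this is ratio $2$. To save $1/m$, we use caps that remove the term $l=j$ for all groups $j$ at once. With unequal weights, two corrections keep the caps compatible. Very heavy groups keep part of their own term, and light groups have their other terms scaled up.

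Rescaling $w$ does not affect ratios. The function $v\mapsto v/(m-(m-1)v)$ increases continuously from $0$ to $\infty$ on $(0,m/(m-1))$. We can therefore scale $w$ so that the numbers
\[
\kappa_j=\frac{w_j}{m-(m-1)w_j}
\]
are positive and sum to $m$. We assume this scaling from now on.

\begin{mechanism}{Capped Randomized Mechanism (CRM)}
Let
\[
q_j=\frac{\kappa_j}m,\qquad\theta_j=\min\Bigl\{q_j,\frac2m\Bigr\},\qquad\sigma_j=1+\frac{(\max\{0,1-\kappa_j\})^2}{2m\kappa_j}.
\]
Set $c_{jj}=q_j-\theta_j$ and $c_{jl}=\sigma_jq_l$ for $l\ne j$. Run the cut mechanism with $\psi=\min\{1,H_1,\dots,H_m\}$.
\end{mechanism}

The parameters depend only on the public weights, so CRM is universally SP.

\begin{lemma}\label{lem:compat}
The matrix $c$ of CRM is compatible.
\end{lemma}
\begin{proof}
Fix $S$, $j$ and $h$, and put $u=u_j(S)$ and $u'=u_h(\bar S)$. We may assume $u,u'<1/2$, since otherwise a cap is infinite. In particular $j\ne h$. Let
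\[
\mu=\sum_lq_lu_l(S),\qquad\mu'=\sum_lq_lu_l(\bar S)=1-\mu.
\]
By symmetry, assume $\mu\ge1/2$. The numerator of $H_j(S)$ equals $(\sigma_j-1)(\mu-q_ju)+\mu-\theta_ju$, so
\begin{equation}\label{eq:surplus}
H_j(S)-\mu=\frac{(\sigma_j-1)(\mu-q_ju)+u(2\mu-\theta_j)}{1-2u}\ge0.
\end{equation}
The same identity for $h$, with its nonnegative first term dropped, gives
\[
H_h(\bar S)-\mu'\ge-\Delta,\qquad\text{where }\Delta=\frac{u'(\theta_h-2\mu')}{1-2u'}.
\]
It suffices to show that $H_j(S)-\mu\ge\Delta$. By \eqref{eq:surplus} we may assume $\Delta>0$, so that $2\mu'<\theta_h$.

We first bound $H_j(S)-\mu$ from below. We have $2\mu-\theta_j>2-\theta_h-\theta_j\ge1$, because $\theta_h+\theta_j\le q_h+q_j\le1$. Also $\mu-q_ju\ge(1-2u)/2$. Thus \eqref{eq:surplus} gives
\begin{equation}\label{eq:surplus2}
H_j(S)-\mu\ge\frac{\sigma_j-1}2+u.
\end{equation}

We next bound $\Delta$ from above. Let $r=1-2u'\in(0,1]$. Keeping only groups $h$ and $j$ in the sum for $\mu'$ gives $\mu'\ge\theta_hu'+q_j(1-u)$. Hence
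\[
0<\theta_h-2\mu'\le\theta_hr-2q_j(1-u)\le\frac2m\bigl(r-\kappa_j(1-u)\bigr).
\]
In particular $r>\kappa_j/2$. Substituting $u'=(1-r)/2$, we obtain
\[
\Delta\le\frac{(1-r)(r-\kappa_j)}{mr}+\frac{(1-r)\kappa_ju}{mr}.
\]
The second term is at most $2u/m\le u$. The first term is nonpositive if $r\le\kappa_j$. Otherwise $\kappa_j<r\le1$, and the first term is at most
\[
\frac{(1-\kappa_j)^2}{4m\kappa_j}=\frac{\sigma_j-1}2.
\]
In both cases $\Delta$ is at most the right side of \eqref{eq:surplus2}.
\end{proof}

\begin{theorem}\label{thm:crm}
For all positive weights $w$, CRM has ex-ante ratio $2-1/m$ for $\Phi_w$.
\end{theorem}
\begin{proof}
Let $z$ be optimal. Lemmas~\ref{lem:cap} and~\ref{lem:compat}, together with $A_l(z)\le\Phi_w(z)/w_l$, give
\[
w_j\E A_j(Y)\le(1+B_j)\,\Phi_w(z),\qquad\text{where }B_j=\sum_l\frac{w_jc_{jl}}{w_l}.
\]
We show that $B_j\le1-1/m$. Inverting the definition of $\kappa_l$ gives $w_l=m\kappa_l/(1+(m-1)\kappa_l)$. Therefore
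\[
\sum_l\frac{q_l}{w_l}=\sum_l\frac{1+(m-1)\kappa_l}{m^2}=1,\qquad\text{and so}\qquad B_j=\sigma_j(w_j-q_j)+q_j-\theta_j.
\]

Suppose first that $\kappa_j\le2$, so that $\theta_j=q_j$. Put $D=\kappa_j(m+1-\kappa_j)$. Then $0<D\le2m\kappa_j$ and $1+(m-1)\kappa_j=D+(1-\kappa_j)^2$. It follows that
\[
w_j-q_j=\Bigl(1-\frac1m\Bigr)\frac D{D+(1-\kappa_j)^2},\qquad\sigma_j\le\frac{D+(1-\kappa_j)^2}D.
\]
Multiplying gives $B_j\le1-1/m$.

Now suppose that $\kappa_j>2$. Then $\sigma_j=1$ and $B_j=w_j-2/m$. Since $\kappa_j\le m$, we have $w_j\le m^2/(m^2-m+1)\le1+1/m$. Again $B_j\le1-1/m$.
\end{proof}

The proof never uses that the groups are disjoint, so it also covers the overlapping weighted groups of \cite{GZ26}. For the $magc$, CRM retains the ex-post guarantee of NRM.

\begin{corollary}
With equal weights, CRM has ex-ante ratio $2-1/m$ and ex-post ratio $2$ for the $magc$.
\end{corollary}
\begin{proof}
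Here $c_{jj}=0$ and $c_{jl}=1/m$ for $l\ne j$. In the notation of Lemma~\ref{lem:cap}, the slope of the $magc$ away from $z$ is at most $\max_j(1-2u_j(T_t))$. By \eqref{eq:point},
\[
\E\,magc(Y)\le magc(z)+\int\frac1m\sum_lu_l(T_t)\,dt\le2\,magc(z).\qedhere
\]
\end{proof}

\subsection{Lower Bound}
We need one fact about deterministic mechanisms: starting from agreement, two agents cannot each pull the facility their own way. It is in the spirit of the classical characterizations \cite{Moulin80}, and we include a direct proof.

\begin{lemma}\label{lem:pull}
Let $F$ be a deterministic SP mechanism for two agents with $F(0,0)=0$. There are no $a_0,b_0$ with $F(a_0,0)<0<F(0,b_0)$.
\end{lemma}
\begin{proof}
Suppose that $p=F(a_0,0)<0$ and $q=F(0,b_0)>0$. Strategyproofness gives $F(p,0)=p$ and $F(0,q)=q$. Let $O=\{F(a,q):a\in\mathbb R\}$. For every $a$, the point $F(a,q)$ is a nearest point of $O$ to $a$. Thus $O$ is closed, and it misses $(-q,q)$. In particular $F(p,q)\ne0$. By reflecting the line and exchanging the agents if necessary, we may assume $F(p,q)<0$.

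Let $e\le-q$ be the largest negative point of $O$, and choose $a$ with $e/2<a<(e+q)/2$. Then $a<0$ and $F(a,q)=e$. Against the report $0$, the first agent can obtain $0$, so $F(a,0)\in[2a,0]\subseteq(e,0]$. At the profile $(a,q)$, the second agent therefore gains by reporting $0$, a contradiction.
\end{proof}

\begin{theorem}\label{thm:antelb}
For each $m\ge2$ and for each of the $mtgc$ and the $magc$, no universally SP mechanism has ex-ante ratio below $2-1/m$, and no randomized SP mechanism has ex-ante ratio below $3/2$.
\end{theorem}
\begin{proof}
Let all groups have size $k\ge3$, so that the two objectives are proportional. Let $\rho$ be the ex-ante ratio. We use two families of profiles.
\begin{itemize}
\item For $0\le j\le m$, the profile $Q_j$ has groups $1,\dots,j$ at $j$ and the other groups at $j+1$.
\item For $1\le j\le m$, the profile $P_j$ has the groups before $G_j$ at $j-1$, the group $G_j$ at $j$, and the groups after $G_j$ at $j+1$.
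\end{itemize}

On $Q_1$, one of the points $z\in\{1,2\}$ has $\E|Y-z|\ge1/2$. A whole group is at that point, and $magc(z)=1$. Lemma~\ref{lem:stretch} with $k\to\infty$ gives $\rho\ge3/2$.

Now let the mechanism be a lottery over deterministic SP mechanisms $f$. The optimum is zero when all agents coincide. So, with probability one, $f$ outputs $z$ when all agents are at $z$, for each $z\in\{1,\dots,m\}$. Fix such an $f$. Put $y_j=f(Q_j)$ and $d_j=|f(P_j)-j|$, and note that $y_0=1$ and $y_m=m$. We claim that
\begin{equation}\label{eq:tele}
d_j\ge y_j-y_{j-1}\qquad(1\le j\le m).
\end{equation}

The profile $P_j$ arises from each of $Q_{j-1}$ and $Q_j$ by changing only reports of agents located at $j$. By partial group strategyproofness, $d_j\ge|y_{j-1}-j|$ and $d_j\ge|y_j-j|$. This proves \eqref{eq:tele} unless $y_{j-1}<j<y_j$.

In that remaining case $1<j<m$. Let $j+F(a,b)$ be the output of $f$ when the groups before $G_j$ are at $j+a$, the group $G_j$ is at $j$, and the groups after $G_j$ are at $j+b$. By partial group strategyproofness, $F$ is an SP mechanism for two agents. It has $F(0,0)=0$ and $F(-1,0)<0<F(0,1)$, contrary to Lemma~\ref{lem:pull}. So \eqref{eq:tele} holds.

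Summing \eqref{eq:tele} gives $\sum_jd_j\ge m-1$. Hence some $j$ has $\E d_j\ge1-1/m$. On $P_j$ we have $magc(j)=1$, so Lemma~\ref{lem:stretch} gives
\[
\rho\ge1+(1-2/k)(1-1/m).
\]
Letting $k\to\infty$ completes the proof.
\end{proof}

\subsection{Two Groups}
For two groups, the lower bounds of Theorems~\ref{thm:randlb} and~\ref{thm:antelb} are the only obstacles to approximating both objectives ex ante.

\begin{theorem}
Let $m=2$. A randomized SP mechanism with ex-ante ratios $(\alpha,\beta)$ exists if and only if $\alpha\ge3/2$ and $\beta\ge g(\alpha)$. When one exists, it can be chosen universally SP.
\end{theorem}
\begin{proof}
Only sufficiency remains, and we may assume $\alpha\le2$. Put $a=\alpha-1$, $b=\beta-1$ and $\omega=n_2/n_1\le1$, so that $1/2\le a\le1\le b$. Take
\[
c=\begin{pmatrix}a&0\\b&0\end{pmatrix}\text{ if }\omega\le a/b,\qquad
c=\begin{pmatrix}0&a\omega\\a/\omega&0\end{pmatrix}\text{ if }\omega>a/b.
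\]
In both cases every row $j$ satisfies $\sum_ln_jc_{jl}/n_l\le a$ and $\sum_lc_{jl}\le b$. Lemma~\ref{lem:cap} then gives the two ratios, provided that $c$ is compatible.

Up to exchanging $S$ and $\bar S$, the only finite sum of caps to check is $H_2(S)+H_1(\bar S)$, where $u_1(S)=(1+r)/2$ and $u_2(S)=(1-s)/2$ with $r,s\in(0,1]$. For the first matrix this sum is
\[
\frac{b(1+r)}{2s}+\frac{a(1-r)}{2r}.
\]
It is at least $1$, because $s\le1$ and because $\beta\ge g(\alpha)$ is equivalent to \eqref{eq:curve} holding for all $r$. For the second matrix the sum is
\[
\frac{a(1+r)}{2\omega s}+\frac{a\omega(1+s)}{2r}\ge a\Bigl(\frac r{\omega s}+\frac{\omega s}r\Bigr)\ge2a\ge1.\qedhere
\]
\end{proof}

\section{Conclusion}
We determined how far the pair of guarantees of MGDM can be improved. Deterministic SP mechanisms achieve exactly the pairs with $\alpha\ge2$ and $\beta\ge2+1/\alpha$, and randomization lowers the best common ratio from $1+\sqrt2$ to $2$. For either objective evaluated ex ante, the optimal ratio of universally SP mechanisms is $2-1/m$.

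Two questions are not settled here. For $m\ge3$, the lower bound $2-1/m$ does not cover mechanisms that are SP only in expectation, for which we prove only $3/2$. We also do not determine the full ex-post region of randomized mechanisms when $\alpha<2$, where Theorem~\ref{thm:randlb} gives a necessary condition.

\end{document}
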